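# When can positive and unlabeled examples be learned efficiently at the complete-data rate?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A classifier trained on positive and unlabeled (PU) instances can converge as fast as one trained on fully labeled data, but the general guarantees of this kind rely on global nonconvex minimization. We study when convex programming is enough. Suppose that $E(Y|X)=g(f^*(X))$ for a known link $g$ of order $|u|^\theta$, that $f^*$ lies in a symmetric convex class with known complexity exponent $p\le2$, and that $P(|f^*(X)|\le t)=O(t^\kappa)$. We propose an iterative method that solves polynomially many convex programs. Up to logarithmic factors, its regret is $n^{-\min\{(\kappa+\theta)/(\kappa+2\theta+p),\,1/2\}}$, where $n$ is the smaller sample size. For $\kappa\le p$, this is the minimax rate for fully labeled data under the same assumptions. The class prior is needed for noisy labels, but not for separable classes. For separable classes, the threshold $\kappa=p$ is sharp under the learning-with-errors assumption: whenever $\kappa>p>0$, there is a kernel problem on which no polynomial-time PU learner beats $n^{-1/2}$ by a power of $n$, although a learner with complete data or unlimited time does.

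**Key words and phrases:** Computational threshold, Convex programming, Large margins, Local Rademacher complexity, PU learning.

## 1 Introduction

In PU learning, labeled instances are available from the positive class only, and the negative class must be found inside an unlabeled sample. A basic question is how much accuracy the missing labels cost. Liu, Zheng, Shen, and Wang (2022) proposed to relabel the unlabeled instances and refit a large-margin classifier repeatedly. They gave conditions, including a consistent initial classifier, under which this recovers the rate of learning with complete data. Their theory concerns global minimizers of the nonconvex $\psi$-loss, whereas their algorithm finds local solutions. This leaves open when an efficient method can attain the complete-data rate.

Earlier work falls into two groups. Empirical risk minimization attains fast rates from PU data (Liu et al., 2002; Coudray et al., 2023; Mansouri and Ben-David, 2025), but is intractable in general. Even with complete data, the optimal rate of Audibert and Tsybakov (2007) under entropy and margin conditions is attained by a search over a net.

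The second group uses convex programs. Unbiased convex risk estimators (du Plessis, Niu, and Sugiyama, 2015; Niu et al., 2016) have root-$n$ bounds for a surrogate risk. For separable classes and a kernel classifier at margin scale $t$, these bounds give an error of order $t^\kappa+1/(t\sqrt n)$, that is, $n^{-\kappa/(2\kappa+2)}$ at best. For halfspaces with a hard margin $\gamma$ and noisy labels, efficient algorithms have excess error of order $1/(\gamma\sqrt n)$, up to logarithms (Diakonikolas et al., 2023; Chandrasekaran et al., 2024). The first of these papers also shows that statistical query algorithms face a root-$n$ barrier.

We give a convex iteration for every symmetric convex class that satisfies a local complexity bound. When $\kappa\le p$, it attains the complete-data minimax rate up to logarithms, and it needs no initial classifier. For separable classes with $\kappa=p=2$, for example, the rate improves from $n^{-1/3}$ to the optimal $n^{-1/2}$. The main tool is a trimming theorem: after a small fraction of the points is set aside, an $\ell_1$ constraint on a convex class controls the noise almost as well as an $\ell_2$ constraint. We then show, under a standard lattice assumption, that the condition $\kappa\le p$ cannot be relaxed in general.

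Several ingredients have precedents.

- Hiding positives among unlabeled instances is the spy technique of Liu et al. (2002).
- Labeling the confident points and recursing follows Diakonikolas, Gouleakis, and Tzamos (2019), and is related to the localization of Awasthi, Balcan, and Long (2017).
- Trimming for linear classes appears in Dunagan and Vempala (2004). Our use of $K$-convexity is suggested by Talagrand (1990).
- The passage from labeling a sample to prediction is that of Haussler, Littlestone, and Warmuth (1994).
- Lattice reductions for halfspaces through polynomial features are due to Diakonikolas et al. (2022) and Tiegel (2023). Our reduction samples random preimages of a noisy equation, an idea also used by Bangachev et al. (2025).

Section 2 gives the model and the method. Section 3 treats trimming and computation, and Section 4 removes the class prior for separable classes. Section 5 contains the rates and the lower bounds, and Section 6 discusses limitations. Proofs are in the appendix.

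## 2 Methodology

### 2.1 Large-Margin Model

Let $Y\in\{-1,1\}$ and $\pi=P(Y=1)>0$. We observe independent samples of sizes $n_l$ and $n_u$ from $P_{X|Y=1}$ and $P_X$, and put $n=\min(n_l,n_u)\ge4$. Let $\mathcal F$ be a convex class of functions with values in $[-1,1]$, such that $\mathcal F=-\mathcal F$ and its restriction to every finite set is closed. Throughout, $\sigma_1,\sigma_2,\ldots$ are independent uniform signs.

**Assumption A1:** (Distribution) $E(Y|X)=g(f^*(X))$ for some $f^*\in\mathcal F$. The link $g:[-1,1]\to[-1,1]$ is known, odd, and nondecreasing, and $g(2u)\le a_0g(u)$ for $0<u\le1/2$.

**Assumption A2:** (Complexity) There is a known nonincreasing $D:(0,1]\to[1,\infty)$ such that, for all $m$, $x_1,\ldots,x_m$, and $t\in(0,1]$,

$$E\sup\Big\{\sum_{i=1}^m\sigma_if(x_i):f\in\mathcal F,\ \sum_{i=1}^mf(x_i)^2\le mt^2\Big\}\le t\sqrt{mD(t)}.$$

Assumption A1 covers the logistic link and the links $\mathrm{sign}(u)|u|^\theta$, $\theta\ge0$, which arise in the theoretical example of Liu et al. (2022). We call the classes *separable* if $g=\mathrm{sign}$ and $P(f^*(X)=0)=0$.

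Assumption A2 holds with $D(t)=t^{-2}$ for the unit ball of any kernel bounded by one, and with $D(t)=2\log(2N)t^{-2}$ for the symmetric convex hull of $N$ features. By Dudley's bound, it holds with $D(t)=O(t^{-p})$ if the uniform $L_2$-entropy of $\mathcal F$ is $O(u^{-p})$ with $0<p<2$. This includes the usual spline classes.

The regret of a classifier $h$ is its misclassification error minus the Bayes error:

$$e(h)=E\big[g(|f^*(X)|)\,\mathbf 1\{h(X)f^*(X)<0\}\big].$$

### 2.2 Proposed Method

Let $L=\lceil\log_2(n+1)\rceil$, $K=L^2$, and $J=L^3$. We first mix the two samples into a *pool*. Draw independent marks $\tau_1,\ldots,\tau_n$, equal to $0$ with probability $1/2$ and to each of $1,\ldots,J$ with probability $1/(2J)$. Let $x_i$ be an unused unlabeled instance if $\tau_i=0$, and an unused labeled instance otherwise. The set $\{i:\tau_i=j\}$ is *batch* $j$. The method sees all of the points, but opens the batches one at a time.

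By Bayes' formula, given $x_i$ and $\tau_i\notin\{1,\ldots,j-1\}$, the probability that $\tau_i=j$ is $\rho_{j,\pi}(f^*(x_i))$, where

$$\rho_{j,\pi}(u)=\frac{\eta(u)}{\pi J+(J-j+1)\eta(u)},\qquad \eta(u)=\frac{1+g(u)}2.\tag{2.1}$$

Fix a working prior $\tilde\pi\in(0,1]$, and write $\rho=\rho_{j,\tilde\pi}$ and $\lambda=\tilde\pi/(8J)$. The denominator in (2.1) is at most $2J$, so

$$\rho(u)-\rho(u')\ge\lambda\{g(u)-g(u')\}\quad\text{for }u\ge u'.\tag{2.2}$$

For $s>0$ and $0<\mu\le\lambda g(s)$, define

$$\tilde\rho(u)=\begin{cases}\rho(u),&|u|\ge s,\\ \mathrm{median}\{\rho(-s)+\mu,\ \rho(u),\ \rho(s)-\mu\},&|u|<s.\end{cases}$$

By (2.2), $\tilde\rho$ is nondecreasing and $\tilde\rho(0)=\rho(0)$. Hence, for a set $I$ of pool points, the cost

$$Q(v)=\sum_{i\in I}\Big\{\int_0^{v_i}\tilde\rho(u)\,du-\mathbf 1(\tau_i=j)\,v_i\Big\}\tag{2.3}$$

is convex. With $\rho_{j,\pi}$ in place of $\tilde\rho$, its expectation would be minimized at $v_i=f^*(x_i)$. The modification rewards a point for leaving the band $(-s,s)$ in either direction. It therefore acts as a large-margin term on unlabeled data.

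The algorithm keeps a set $R$ of undecided points and a number $A$, intended to bound $\sum_{i\in R}|f^*(x_i)|$. Below, $C_0$ is a large absolute constant.

**Algorithm 1**

Step 1 (Initialization of an epoch): Let $R$ consist of all points that are still in the pool and have no assigned label. Set $A=|R|$.

Step 2 (Iteration): While $R\ne\emptyset$, perform the following round, at most $K$ times. Put $M=|R|$, $a=A/M$, $s=a/16$, and $\mu=C_0L^3\sqrt{D(a)/M}$.

- (a) If $\mu>\lambda g(s)$, go to Step 3. We say that the round *stops*.
- (b) Let $V=\{(f(x_i))_{i\in R}:f\in\mathcal F,\ \sum_{i\in R}|f(x_i)|\le A\}$. Compute the subset $I\subseteq R$ of Section 3, and set $R\setminus I$ aside for the next epoch.
- (c) Open the next batch $j$. Find $\hat v\in V$ that minimizes (2.3) over $V$ to within $as/8$.
- (d) Remove batch $j$ from the pool. Assign $\mathrm{sign}(\hat v_i)$ to each remaining $i\in I$ with $|\hat v_i|\ge s/2$. Let $R$ be the rest of $I$, and replace $A$ by $\min(A/2,|R|)$.

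Step 3 (Termination): Assign $+1$ to the points of $R$. Return to Step 1 if any points have been set aside.

Each round sets aside at most $M/(2K)$ points, so each epoch passes at most half of its points to the next. There are therefore at most $L$ epochs and $J$ rounds.

To classify a new point $x$, choose $i_0$ uniformly from $\{1,\ldots,n\}$, replace $(x_{i_0},\tau_{i_0})$ by $(x,0)$, run Algorithm 1, and return the label of $i_0$. With the random seed fixed, this defines the classifier $\hat h$.

## 3 Trimming and Convex Minimization

The iteration supplies only an $\ell_1$ bound on $f^*$. Such a bound permits functions with a few very large values, and these can fit noise. The next theorem shows that one small set of points accounts for this effect over the whole class.

For $V\subset\mathbb R^M$ and $0<\delta<1$, define

$$G(\omega)=E\max_{v\in V}\sum_{i=1}^M\omega_i\sigma_iv_i,\qquad\Omega_\delta=\Big\{\omega\in[0,1]^M:\sum_i(1-\omega_i)\le\delta M\Big\}.$$

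**Theorem 1.** *(Trimming) Let $V$ be compact, convex, and symmetric, with $\|v\|_1\le Ma$ for all $v\in V$. Suppose that, for every nonempty $S\subseteq\{1,\ldots,M\}$,*

$$E\max\Big\{\sum_{i\in S}\sigma_iv_i:v\in V,\ \sum_{i\in S}v_i^2\le|S|a^2\Big\}\le W.$$

*Then, for an absolute constant $C$,*

$$\min_{\Omega_\delta}G\le C\big\{\log(2M)+\delta^{-1}\sqrt{\log(2M)}\big\}W.$$

In Step 2(b), we take $\delta=1/(4K)$ and compute $\hat\omega\in\Omega_\delta$ such that

$$G(\hat\omega)\le\min_{\Omega_\delta}G+a\quad\text{with probability at least }1-n^{-2}.\tag{3.1}$$

We then set $I=\{i:\hat\omega_i\ge1/2\}$, so that $|R\setminus I|\le M/(2K)$.

To obtain (3.1), note that $G$ is convex. Drawing $\sigma$ and maximizing over $V$ to within $a/(2n^2)$ gives an approximate stochastic subgradient $(\sigma_iv_i)_i$, of norm at most $Ma$. The diameter of $\Omega_\delta$ is at most $\sqrt M$. Hence $O(n^7)$ averaged projected subgradient steps give an expected gap of at most $a/n^2$, and Markov's inequality yields (3.1).

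Algorithm 1 thus solves polynomially many convex programs over $V$. Their tolerances have $O(L^2)$ bits, because $2^{-K-L}\le a\le1$. If $\mathcal F$ is a kernel unit ball or the symmetric convex hull of a finite list of features, and $g$, $D$, and the kernel or features can be evaluated efficiently, then the ellipsoid method solves each program in polynomial time.

## 4 Tuning Without the Class Prior

Liu et al. (2022) tune by estimating $P(h(X)=1)+2\pi P(h(X)=-1|Y=1)$, which requires $\pi$. For separable classes, we replace $\pi$ by one and use

$$\mathrm{Err}^\circ(h)=P(h(X)=1)+2P(h(X)=-1|Y=1).\tag{4.1}$$

Fixed weights are used similarly by Mansouri and Ben-David (2025).

**Theorem 2.** *Suppose that the classes are separable. Let $\tilde h$ minimize the empirical version of (4.1) over $h_1,\ldots,h_N$, using an independent tuning sample of $m$ positive and $m$ unlabeled instances. Then*

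$$Ee(\tilde h)\le\frac2\pi\min_ke(h_k)+C\sqrt{\frac{\log(2N)}m}.$$

The *tuned classifier* runs Algorithm 1 on half of the data for each $\tilde\pi\in\{1/n^2,2/n^2,\ldots,1\}$, and selects among the results using the other half.

## 5 Statistical Learning Theory

### 5.1 Theory

Let $\Gamma(t)=P(|f^*(X)|\le t)$ and

$$\varepsilon_n=\sup_{0<t\le1}\min\Big\{g(t)\Gamma(4t),\ \sqrt{\Gamma(4t)D(t)/n}\Big\}.$$

The first term is the cost of guessing on the points within $4t$ of the boundary. The second is the cost of learning their labels by a convex fit.

**Theorem 3.** *Under Assumptions A1–A2, if $\pi\le\tilde\pi\le\min\{1,\pi(1+1/n)\}$, then*

$$Ee(\hat h)\le C\pi^{-2}L^{11}\big\{\varepsilon_n+\Gamma(2^{L-L^2})+n^{-2}\big\},$$

*where $C$ depends only on $a_0$.*

The algorithm does not use $\Gamma$, so it adapts to the following condition.

**Assumption A3:** (Low density) $\Gamma(t)\le a_1t^\kappa$ for all $t>0$, where $\kappa>0$.

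**Corollary 1.** *Suppose that Assumptions A1–A3 hold, with $g(u)\le u^\theta$ on $(0,1]$ and $D(t)=a_2t^{-p}$, where $\theta\ge0$ and $0\le p\le2$. For $\tilde\pi$ as in Theorem 3,*

$$Ee(\hat h)\le C\pi^{-2}L^{11}\times\begin{cases}n^{-(\kappa+\theta)/(\kappa+2\theta+p)},&\kappa\le p,\\ n^{-1/2},&\kappa>p,\end{cases}$$

*where $C$ depends only on $a_0,a_1,a_2,\kappa$, and $\theta$. If $g=\mathrm{sign}$, the tuned classifier satisfies the same bound with $\theta=0$ and with $\pi^{-3}$ in place of $\pi^{-2}$.*

For $\theta=1$ and $\kappa\le p$, this is the rate that Audibert and Tsybakov (2007) obtain from complete data by searching a net. The threshold does not depend on $\theta$. It arises because the cost of learning at scale $t$ is of order $t^{(\kappa-p)/2}n^{-1/2}$, which is largest at fine scales if $\kappa<p$ and at coarse scales if $\kappa>p$.

### 5.2 A Kernel Example and the Sharpness of the Threshold

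For $0<p\le2$, let $\mathcal X_p$ be the set of finitely supported rational sequences $x$ such that

$$\sum_{j\ge l}x_j^2\le l^{1-2/p}\quad\text{for all }l\ge1.$$

Let $\mathcal F=\{\langle w,\cdot\rangle:\|w\|_2\le1\}$. The appendix verifies Assumption A2 with $D(t)=8t^{-p}$. Denote by $\mathcal P(\kappa,p,\theta)$ the set of distributions on $\mathcal X_p\times\{-1,1\}$ that satisfy Assumption A1 with $g(u)=\mathrm{sign}(u)|u|^\theta$, and have $\Gamma(t)\le(2t)^\kappa$ and $\pi=1/2$.

A learner runs in *polynomial time* if training and evaluation take time polynomial in the total length of the input.

**Theorem 4.** *Let $\kappa>0$, $0<p\le2$, and $\theta\ge0$.*

*(i) Every learner that receives $n$ fully labeled instances, or PU data with $n_l=n$, has worst-case expected regret at least $c\,n^{-(\kappa+\theta)/(\kappa+2\theta+p)}$ over $\mathcal P(\kappa,p,\theta)$, for some $c=c(\kappa,p,\theta)>0$.*

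*(ii) For $\theta=0$, regret $O(n^{-\kappa/(\kappa+p)}\log^2n)$ is attained in polynomial time from complete data. It is also attained from PU data if time is unrestricted.*

Thus Corollary 1 is optimal up to logarithms when $\kappa\le p$. For $\kappa>p$, we use the learning-with-errors (LWE) assumption.

**Assumption A4:** (LWE) Fix any integer $r\ge4$, and let $q$ be the least prime with $q\ge m^r$. Let $\chi$ be the law of a rounded $N(0,4m)$ variable conditioned to lie in $[-m,m]$, and draw $k\sim\chi^m$. No randomized polynomial-time algorithm distinguishes, with success probability $2/3$ for all large $m$, between the following two sources of independent samples:

- pairs $(y,\langle y,k\rangle+\epsilon\bmod q)$, with $y$ uniform on $\mathbb Z_q^m$ and $\epsilon\sim\chi$;
- uniform elements of $\mathbb Z_q^{m+1}$.

Assumption A4 holds unless quantum algorithms can approximate worst-case lattice problems within some polynomial factor in polynomial time (Regev, 2009; Applebaum et al., 2009).

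**Theorem 5.** *Under Assumption A4, let $\kappa>0$, $0<p\le2$, and $c>0$. No polynomial-time PU learner with $n_l=n$ has expected regret at most $n^{-1/2-c}$ over $\mathcal P(\kappa,p,0)$ for all large $n$. This holds even if $n_u$ is an arbitrary fixed polynomial in $n$.*

**Corollary 2.** *Under Assumption A4, the supremum of the exponents $\beta$ for which regret $O(n^{-\beta})$ is attainable over $\mathcal P(\kappa,p,0)$ is as follows.*

| Data | Polynomial time | Unrestricted time |
|---|---|---|
| Complete | $\kappa/(\kappa+p)$ | $\kappa/(\kappa+p)$ |
| PU | $\min\{\kappa/(\kappa+p),\,1/2\}$ | $\kappa/(\kappa+p)$ |

*In particular, efficient PU learning attains the complete-data exponent if and only if $\kappa\le p$.*

## 6 Discussion

Under the stated assumptions, iterated relabeling recovers the complete-data rate by convex programming whenever that rate is no faster than $n^{-1/2}$. For separable classes, the faster rates remain statistically available, but under Assumption A4 they cannot in general be reached efficiently without negative labels.

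The results have limits. The logarithmic factor and the degree of the running time are large, and prediction reruns the algorithm, so we make no claim of practical performance. With noisy labels, the link and the prior are inputs. Theorem 5 concerns separable classes on a rich feature space. It does not exclude faster efficient rates for a particular kernel in fixed dimension, or for $\theta>0$.

## Appendix

### A. Proofs

We use three standard facts.

1. *Pisier's inequality* (Pisier, 1980; Milman and Schechtman, 1986, Chapter 14). Let $v$ map $\{-1,1\}^M$ into a normed space of dimension at most $M$, and let $w(\sigma)=\sum_l\sigma_lE[\sigma'_lv(\sigma')]$, with $\sigma'$ an independent copy of $\sigma$. Then $(E\|w\|^2)^{1/2}\le C\log(2M)(E\|v\|^2)^{1/2}$.
2. *Kahane's inequality.* For any seminorm and $r\ge1$, $(E\|\sigma\|^r)^{1/r}\le C\sqrt r\,E\|\sigma\|$.
3. *The contraction principle.* For any seminorm, $E\|(\omega_i\sigma_i)_i\|$ is nondecreasing in each $|\omega_i|$.

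For the last two, see Ledoux and Talagrand (1991, Chapter 4).

**Proof of Theorem 1:** The quantity $E\sum_i\omega_i\sigma_iv_i(\sigma)$ is bilinear in $\omega$ and in the map $v:\{-1,1\}^M\to V$. Its maximum over such maps is $G(\omega)$. By the minimax theorem, it suffices to find a suitable $\omega\in\Omega_\delta$ for each fixed map $v$.

Let $S=\{i:E|v_i|\le a/\delta\}$. Since $\sum_iE|v_i|\le Ma$, the indicator of $S$ belongs to $\Omega_\delta$. Let $w$ be the linear part of $v$, as in Pisier's inequality. Then $E\sigma_iv_i=E\sigma_iw_i$, so we must bound $E\sum_{i\in S}\sigma_iw_i$.

Write $b_i^2=Ew_i^2=Ev_iw_i$ and $y=2\sqrt{\log(2M)}$. Hoeffding's inequality gives $P(|w_i|>yb_i)\le1/(2M^2)$. Using $|v_i|\le Ma$ and the Cauchy–Schwarz inequality,

$$b_i^2\le yb_iE|v_i|+Ma\,E\big[|w_i|\mathbf 1(|w_i|>yb_i)\big]\le yb_iE|v_i|+ab_i.$$

Hence $b_i\le2ya/\delta$ for $i\in S$.

Let $\|\cdot\|_V$ be the norm on the span of $V$ whose unit ball is $V$, and put

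$$\|w\|_\circ=\max\Big\{\|w\|_V,\ \Big(\frac1{|S|a^2}\sum_{i\in S}w_i^2\Big)^{1/2}\Big\}.$$

Pisier's inequality and the bound on $b_i$ give $(E\|w\|_\circ^2)^{1/2}\le C\log(2M)+2y/\delta$.

Let $Z_S(\sigma)$ be the maximum in the hypothesis of the theorem. It is taken over the unit ball of $\|\cdot\|_\circ$, so $\sum_{i\in S}\sigma_iw_i\le\|w\|_\circ Z_S(\sigma)$. By Kahane's inequality, $(EZ_S^2)^{1/2}\le CW$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 2:** Let $e_+=P(h(X)=1,Y=-1)$ and $e_-=P(h(X)=-1,Y=1)$. Separability gives $e(h)=e_++e_-$. Moreover,

$$\mathrm{Err}^\circ(h)-\pi=e_++(2/\pi-1)e_-\in[\,e(h),\ 2e(h)/\pi\,].$$

By Hoeffding's inequality, the expected maximal estimation error of $\mathrm{Err}^\circ$ over the $N$ candidates is at most $C\sqrt{\log(2N)/m}$. The claim follows. ∎

**Proof of Theorem 3:** Write $v_i^*=f^*(x_i)$ and $N(t)=\#\{i\le n:|v_i^*|\le t\}$. Let $\mathcal L$ be the sum of $g(|v_i^*|)$ over the points with $\tau_i=0$ that receive the label $-\mathrm{sign}(v_i^*)$.

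If the new point is drawn from $P_X$, the modified pool has the law of the original pool given $\tau_{i_0}=0$. Therefore

$$Ee(\hat h)=2E\mathcal L/n.\tag{A.1}$$

*Step 1: The noise in a round.* Consider a round that opens batch $j$. Define the seminorm $\|y\|_*=\max_{v\in V}\sum_{i\in I}y_iv_i$, and put $W=a\sqrt{MD(a)}\ge a$. Assumption A2 allows us to apply Theorem 1. On the event in (3.1), the contraction principle gives

$$E\|\sigma\|_*\le2G(\hat\omega)\le CL^{5/2}W.$$

Condition on the pool points, the first $j-1$ batches, and the random choices of the algorithm so far. These determine $I$ and $V$. By (2.1), the variables $\xi_i=\mathbf 1(\tau_i=j)-\rho_{j,\pi}(v_i^*)$, $i\in I$, are independent, centered, and bounded by one.

Random signs drawn with conditional means $\xi_i$ are independent and uniform. Jensen's inequality therefore gives $E\|\xi\|_*^{2L}\le E\|\sigma\|_*^{2L}$. By the inequalities of Kahane and Markov, $\|\xi\|_*\le CL^3W$ with probability at least $1-n^{-2}$.

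Also, $|\rho_{j,\pi}-\rho|\le(\tilde\pi-\pi)/\pi\le1/n$ by (2.1). Since $\|v\|_1\le Ma$ on $V$,

$$Z:=\big\|(\mathbf 1(\tau_i=j)-\rho(v_i^*))_{i\in I}\big\|_*\le\|\xi\|_*+a.$$

Now $\mu A=C_0L^3W$. We can thus fix $C_0$ so that, outside an event of probability at most $2Jn^{-2}$, every round that does not stop satisfies

$$2Z+a\le\mu A/16.\tag{A.2}$$

Steps 2 and 3 take place outside this event.

*Step 2: Progress in a round.* Suppose that the round does not stop, and that

$$\sum_{i\in R}|v_i^*|\le A.\tag{A.3}$$

Let $U=\{i\in I:|\hat v_i|<s/2\}$ and $B=\{i\in I\setminus U:\hat v_iv_i^*<0\}$. We claim that

$$\sum_{i\in U}|v_i^*|\le\frac A2,\qquad\sum_{i\in B}g(|v_i^*|)+\sum_{i\in U}\{g(|v_i^*|)-g(s)\}_+\le\frac{6\mu M}\lambda.\tag{A.4}$$

By (A.3), $v^*\in V$. Hence $v^u=\hat v+u(v^*-\hat v)\in V$ for $0\le u\le s/8$, and $|v_i^u-\hat v_i|\le s/4$. Put

$$T_i(u)=\{\rho(v_i^*)-\tilde\rho(v_i^u)\}(v_i^*-\hat v_i).$$

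Near-optimality of $\hat v$ gives

$$\frac{as}8\ge Q(\hat v)-Q(v^{s/8})\ge\int_0^{s/8}\Big\{\sum_{i\in I}T_i(u)-2Z\Big\}du.$$

By (A.2), some $u\in[0,s/8]$ satisfies $\sum_{i\in I}T_i(u)\le\mu A/16$. Fix this $u$.

We now bound $T_i$ from below when $v_i^*\ge0$; the other sign is symmetric. On $[0,s)$, we have $\rho-\mu\le\tilde\rho\le\rho$.

- If $\hat v_i\le v_i^*$, then $\tilde\rho(v_i^u)\le\tilde\rho(v_i^*)\le\rho(v_i^*)$, so $T_i\ge0$.
- If $\hat v_i>v_i^*$, then $\tilde\rho(v_i^u)\ge\rho(v_i^*)-\mu\mathbf 1(v_i^u<s)$. Hence $T_i\ge-\mu\hat v_i\mathbf 1(v_i^u<s)\ge-2\mu s$.

Thus $T_i\ge-2\mu s$ always. In two cases we have more.

- If $i\in B$, then $\hat v_i\le-s/2$ and $\tilde\rho(v_i^u)\le\rho(0)$. By (2.2), $T_i\ge\lambda g(v_i^*)s/2$.
- If $i\in U$ and $v_i^*\ge s$, then $|v_i^u|<s$, so $\tilde\rho(v_i^u)\le\rho(s)-\mu$. Also, $v_i^*-\hat v_i\ge v_i^*/2\ge s/2$. By (2.2), $T_i\ge\mu v_i^*/2+\lambda\{g(v_i^*)-g(s)\}s/2$.

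Summing over $i$ and using $sM=A/16$,

$$\frac{\lambda s}2\Big[\sum_Bg(|v_i^*|)+\sum_U\{g(|v_i^*|)-g(s)\}_+\Big]+\frac\mu2\sum_{i\in U,\ |v_i^*|\ge s}|v_i^*|\le\frac{3\mu A}{16}.$$

This gives the second part of (A.4). It also gives $\sum_U|v_i^*|\le3A/8+sM\le A/2$, which is the first part.

Condition (A.3) holds at the start of each epoch, since $|f^*|\le1$. By (A.4) and induction, it holds in every round.

*Step 3: Summation.* Assign to each round the number $b=M\min\{g(s),\mu/\lambda\}$. By (A.4), a round that does not stop adds at most $6b$ to $\mathcal L$.

A round that stops has $b=Mg(s)$, and adds at most $\sum_Rg(|v_i^*|)$. If it is the first round of its epoch, then $s=1/16$, and this sum is at most $Mg(1)\le a_0^4b$. Otherwise, mark the quantities of the preceding round by primes. The update of $A$ gives $a\ge a'/2$, so $s'\le2s$. Since $R\subseteq U'$, (A.4) yields

$$\sum_Rg(|v_i^*|)\le Mg(2s)+6b'\le a_0b+6b'.$$

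Finally, any point left in $R$ after $K$ completed rounds has $|v_i^*|\le2^{L-K}$, by (A.3). Consequently,

$$\mathcal L\le C\sum_{\text{rounds}}b+N(2^{L-K}).$$

In each round, let $t$ be the power of two with $t\le a<2t$. By (A.3), at least half of $R$ has $|v_i^*|\le2a$, so $M\le2N(4t)$. Hence

$$b\le C\pi^{-1}L^6\min\big\{g(t)N(4t),\ \sqrt{N(4t)D(t)}\big\}.\tag{A.5}$$

The law of a pool point is $(P_X+P_{X|Y=1})/2\le P_X/\pi$, so $EN(t)\le n\Gamma(t)/\pi$. The minimum in (A.5) is concave in $N(4t)$. For each fixed $t$, its expectation is therefore at most $n\varepsilon_n/\pi$.

There are at most $L^3$ rounds, and at most $2L^2$ possible values of $t$. On the exceptional event, $\mathcal L\le n$. Substituting these bounds into (A.1) proves the theorem. ∎

**Proof of Corollary 1:** We have $\varepsilon_n\le C\sup_t\min\{t^{\kappa+\theta},t^{(\kappa-p)/2}n^{-1/2}\}$. If $\kappa>p$, the second term is at most $n^{-1/2}$. If $\kappa\le p$, use the first term below $t_n=n^{-1/(\kappa+2\theta+p)}$ and the second term above it. Both are then at most $t_n^{\kappa+\theta}$. Moreover, $\Gamma(2^{L-L^2})\le C/n$.

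For the tuned classifier, the bound is trivial if $\pi<1/n$. Otherwise, the grid contains a working prior admissible in Theorem 3, and Theorem 2 applies. ∎

**Verification of Assumption A2 for $\mathcal X_p$:** Let $k=\lceil t^{-p}\rceil$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of the first $k$ columns of the design matrix.

If $v=(f(x_i))_i$ and $\|v\|_2\le t\sqrt m$, then $\langle\sigma,\Pi v\rangle\le t\sqrt m\|\Pi\sigma\|_2$. This bound has expectation at most $t\sqrt{mk}$. The vector $v-\Pi v$ involves only the later columns. Its contribution is at most their Frobenius norm, which is at most $\sqrt{mk^{1-2/p}}\le t\sqrt{mk}$. Thus we may take $D(t)=8t^{-p}\ge4k$. ∎

**Proof of Theorem 4:** (i) Let $k=\lceil(2n)^{p/(\kappa+2\theta+p)}\rceil$, and choose a rational $\ell$ between $\frac12(k+1)^{1/2-1/p}$ and $(k+1)^{1/2-1/p}$. Put $t=\ell/(2\sqrt{k+1})$ and $\alpha=(2t)^\kappa$. Write $\mathbf e_j$ for the coordinate vectors.

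Spread mass $\alpha$ evenly over $\pm\ell\mathbf e_2,\ldots,\pm\ell\mathbf e_{k+1}$, and the rest evenly over $\pm\mathbf e_1$. Take $w_1=1/2$ and $w_j=\pm1/(2\sqrt{k+1})$ for $2\le j\le k+1$. All $2^k$ resulting distributions belong to $\mathcal P(\kappa,p,\theta)$.

If two of them differ in one sign, the Hellinger affinity of one labeled observation is at least $1-\alpha t^{2\theta}/k\ge1-1/(2n)$. For $n$ observations it is at least $1/2$. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives regret at least a constant times $\alpha t^\theta$, which is the stated order.

In this family, $P_X$ is fixed, and $YX$ has law $P_{X|Y=1}$. PU data can therefore be simulated from complete data, and the same bound applies to them.

(ii) Let $\mathrm{fat}(t)$ be the fat-shattering dimension of $\mathcal F$. If $m$ points are $t$-shattered, then symmetry and convexity imply that the restriction of $\mathcal F$ to them contains $[-t,t]^m$. Assumption A2 then gives $m\le D(t)$. Hence $\mathrm{fat}(t)\le D(t)$. Set $t=n^{-1/(\kappa+p)}$.

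With complete data, minimize $\sum_i(1-y_if(x_i)/t)_+$ over $\mathcal F$ to within one. Comparison with $f^*$ shows that at most $2N(t)+2$ points have margin below $t/2$, where $N(t)$ now counts points of this sample. By the relative margin bound of Bartlett (1998), with probability $1-1/n$, the error of every $f\in\mathcal F$ is at most twice the fraction of points with margin below $t/2$, plus $C\{1+\mathrm{fat}(t/32)\}\log^2(n/t)/n$. This gives the first claim.

With PU data, form the pool of Section 2.2. By Alon et al. (1997), the restriction of $\mathcal F$ to the pool has a sup-norm $t$-cover whose log-cardinality is at most $C\{1+\mathrm{fat}(c_1t)\}\log^2(n/t)$, for an absolute $c_1>0$. Let $\mathcal H$ be the set of its sign patterns. One pattern makes at most $N(t)$ errors. Choose $h\in\mathcal H$ to minimize

$$\Lambda(h)=\#\{i:h_i=1\}+4\,\#\{i:h_i=-1,\ \tau_i\ne0\}.$$

Given the pool points, each of the $n_+$ positives has $\tau_i\ne0$ independently, with probability at least $1/2$. Let $F_+$ and $F_-$ count the false positives and false negatives of a pattern. By Hoeffding's inequality, with probability $1-1/n$, every pattern satisfies

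$$\Lambda(h)-n_+\ge F_++F_-/2-4\log(n|\mathcal H|).$$

The best pattern has $\Lambda-n_+\le3N(t)$. The minimizer thus makes at most $6N(t)+8\log(n|\mathcal H|)$ errors. Predicting as in Section 2.2 and applying (A.1) gives the second claim. ∎

**Proof of Theorem 5:** Suppose that such a learner exists. Put $b=3+\lceil1/p\rceil$ and $b'=\lceil\kappa(b+1)\rceil$. Fix an integer $r\ge8$ with $c(2r-13)\ge b'+7$. Take $q$ and $k$ as in Assumption A4, with $m$ large, and set $n=q^{2r-13}$. Since $q\le2m^r$, $n$ is polynomial in $m$.

*Step 1: The distribution.* Let $B=\lfloor q/(4m^2)\rfloor$. Let $\nu$ be the uniform law on the $r\times(m+1)$ integer matrices $Z$ whose first $m$ columns have entries in $\{0,\ldots,B-1\}$, and whose last column has entries of absolute value at most $(q-1)/2$. Put $u=(-k,1)$ and $\mathcal N=\{Z:Zu=0\}$.

The first $m$ columns contribute at most $q/4$ in absolute value to each entry of $Zu$. Hence $\nu(\mathcal N)=q^{-r}$, and $Zu\equiv0\pmod q$ holds only on $\mathcal N$. Define

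$$x(Z)=q^{-b}\big(0,\ 1,\ \mathrm{vec}(Z^TZ)\big),\qquad w=\big(\tfrac12,\ -\tfrac1{2q},\ \tfrac1q\mathrm{vec}(uu^T)\big).$$

The vector $x(Z)$ has at most $q$ coordinates and norm at most $q^{-1/p}$, so it lies in $\mathcal X_p$. Also, $\|w\|_2\le1$, because $\|u\|_2^2\le m^3+1$. Finally,

$$\langle w,x(Z)\rangle=q^{-b-1}\big(\|Zu\|_2^2-\tfrac12\big).$$

This is negative exactly on $\mathcal N$, and its absolute value is at least $q^{-b-1}/2$.

With probability $\alpha=q^{-b'}$, let $X=x(Z)$ with $Z\sim\nu$. Put mass $1/2-\alpha(1-q^{-r})$ on $\mathbf e_1$, and mass $1/2-\alpha q^{-r}$ on $-\mathbf e_1$. With $Y=\mathrm{sign}\langle w,X\rangle$, this distribution belongs to $\mathcal P(\kappa,p,0)$.

Its marginal does not depend on $k$, so unlabeled data can be generated freely. A positive instance equals $x(Z)$, with $Z\sim\nu(\cdot\,|\,\mathcal N^c)$, with probability $2\alpha(1-q^{-r})$, and equals $\mathbf e_1$ otherwise. It remains to simulate $\nu(\cdot\,|\,\mathcal N^c)$.

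*Step 2: The simulator.* For $T\in\mathbb Z_q^r$ and $\mathbf z$ uniform on $\{0,\ldots,B-1\}^r$, let

$$\beta_T=\max_{x\in\mathbb Z_q}\big|qP(\langle T,\mathbf z\rangle\equiv x)-1\big|.$$

Call $T$ *good* if $m\beta_T\le1/4$. A good $T$ is nonzero. Let $p_T$ be the density of $T^TZ\bmod q$, for $Z\sim\nu$, relative to the uniform law on $\mathbb Z_q^{m+1}$. The columns of $Z$ are independent, and the last is uniform modulo $q$. For good $T$, it follows that $1-m\beta_T\le p_T\le1+2m\beta_T$, and so

$$1/p_T\ge2/3,\qquad|1/p_T-1|\le2m\beta_T.\tag{A.6}$$

Let $\varphi(t)=B^{-1}\sum_{l<B}\zeta^{lt}$, where $\zeta$ is the standard primitive $q$th root of unity. Fourier inversion gives $\beta_T\le\sum_{t\ne0}\prod_{i=1}^r|\varphi(tT_i)|$. We have $|\varphi(t)|\le q/(2B|t|)$ for $0<|t|<q/2$. The average of $|\varphi|$ over $\mathbb Z_q$ is therefore at most $(2+\log q)/B\le q^{3/r-1}$. For uniform $T$, this yields

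$$E[m\beta_T]\le q^{5-r},\qquad P(T\text{ is not good})\le4q^{5-r}.\tag{A.7}$$

Given a sample from either source in Assumption A4, add $m+1$ to its last coordinate and call the result $\mathbf c$. Choose a uniform good $T$, and draw $Z$ from $\nu$ conditioned on $T^TZ\equiv\mathbf c$. Since $r$ is constant, both steps take polynomial time by enumeration, column by column.

For the LWE source, $\mathbf c$ has density $\psi(\langle\mathbf c,u\rangle)$ relative to the uniform law, where $\psi(x)=qP(\epsilon+m+1\equiv x)$. Here $\psi(0)=0$, $0\le\psi\le q$, and $\psi$ has mean one on $\mathbb Z_q$. For the uniform source, take $\psi\equiv1$. In either case, the output has density

$$\phi(Z)=E\Big[\frac{\psi(\langle T,Zu\rangle)}{p_T(T^TZ)}\ \Big|\ T\text{ good}\Big]$$

relative to $\nu$. For the uniform source, $\phi\ge2/3$ by (A.6).

For the LWE source, $\phi=0$ on $\mathcal N$. If $Z\notin\mathcal N$ and $T$ is uniform on $\mathbb Z_q^r$, then $\langle T,Zu\rangle$ is uniform, so $E\psi(\langle T,Zu\rangle)=1$. By (A.6) and (A.7),

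$$|P(T\text{ good})\,\phi(Z)-1|\le qP(T\text{ not good})+2qE[m\beta_T]\le6q^{6-r}.$$

Thus, on $\mathcal N^c$, $\phi$ is within $8q^{6-r}$ of the density $(1-q^{-r})^{-1}$ of $\nu(\cdot\,|\,\mathcal N^c)$. The $\chi^2$-divergence between the two laws is at most $64q^{12-2r}=64/(nq)$. Hence $n$ simulated positives are within total variation $o(1)$ of $n$ true positives.

*Step 3: The test.* Run the learner on the simulated data, cutting it off at its polynomial time bound. Let $H$ be the set of $Z$ such that $x(Z)$ is classified as negative, and put

$$\Delta=\nu(H)-2\int_H\phi\,d\nu.$$

For the uniform source, $\Delta\le0$.

For the LWE source, the regret is at least $\alpha\,\nu(H\triangle\mathcal N)$. By the choice of $r$, $n^{-1/2-c}\le\alpha q^{-r-1/2}$. Markov's inequality and Step 2 then give $\nu(H\triangle\mathcal N)\le q^{-r}/20$ with probability $1-o(1)$. On this event, since $\phi\le2$ and $\phi$ vanishes on $\mathcal N$,

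$$\Delta\ge\Big(\frac{19}{20}-\frac15\Big)q^{-r}=\frac34q^{-r}.$$

Using $q^{2r+1}$ fresh draws from $\nu$ and from the simulator, we estimate $\Delta$ to within $o(q^{-r})$ with probability $1-o(1)$. Comparing the estimate with $q^{-r}/3$ distinguishes the two sources in polynomial time. This contradicts Assumption A4. ∎

**Proof of Corollary 2:** Combine Corollary 1, the running time in Section 3, and Theorems 4 and 5. ∎

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* **44**, 615–631.

Applebaum, B., Cash, D., Peikert, C. and Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 595–618.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Stat.* **35**, 608–633.

Awasthi, P., Balcan, M.-F. and Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. *J. ACM* **63**.

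Bangachev, K., Bresler, G., Tiegel, S. and Vaikuntanathan, V. (2025). Near-optimal time-sparsity trade-offs for solving noisy linear equations. *STOC*. arXiv:2411.12512.

Bartlett, P. L. (1998). The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network. *IEEE Trans. Inf. Theory* **44**, 525–536.

Chandrasekaran, G., Kontonis, V., Stavropoulos, K. and Tian, K. (2024). Learning noisy halfspaces with a margin: Massart is no harder than random. *NeurIPS*. arXiv:2501.09851.

Coudray, O., Keribin, C., Massart, P. and Pamphile, P. (2023). Risk bounds for positive-unlabeled learning under the selected at random assumption. *J. Mach. Learn. Res.* **24**.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P. and Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. *COLT*. arXiv:2306.16352.

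Diakonikolas, I., Gouleakis, T. and Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.

Diakonikolas, I., Kane, D. M., Manurangsi, P. and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*.

du Plessis, M. C., Niu, G. and Sugiyama, M. (2015). Convex formulation for learning from positive and unlabeled data. *ICML*.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.* **68**, 335–373.

Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.* **115**, 248–292.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Liu, B., Lee, W. S., Yu, P. S. and Li, X. (2002). Partially supervised classification of text documents. *ICML*, 387–394.

Liu, X., Zheng, Q., Shen, X. and Wang, S. (2022). An iterative algorithm to learn from positive and unlabeled examples. *Stat. Sin.* doi:10.5705/ss.202020.0287.

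Mansouri, F. and Ben-David, S. (2025). Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354.

Milman, V. D. and Schechtman, G. (1986). *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, Berlin.

Niu, G., du Plessis, M. C., Sakai, T., Ma, Y. and Sugiyama, M. (2016). Theoretical comparisons of positive-unlabeled learning against positive-negative learning. *NeurIPS*.

Pisier, G. (1980). Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert. *Ann. Sci. Éc. Norm. Supér.* **13**, 23–43.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* **56**.

Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* **108**, 363–369.

Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*. arXiv:2207.14030.

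Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
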